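# A Fourth-Root Law for Aggregation of Uncensored and Censored Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—An oracle who knows the density of an independent censoring time can use the uncensored part of a right-censored sample of size $n$, the censored part, or both. We determine how much any aggregation can add to the uncensored part. Over all lifetime distributions, the largest Shannon information added by censored observations is $\frac14\ln n$, to within 3 nats. Over Efromovich's local Sobolev class, when follow-up extends beyond the support of the lifetime, it converges to an explicit constant. For bounded densities under such follow-up, the MISE of every aggregated estimator is matched up to $O(1/k)$ by the uncensored observations of $n+k$ subjects. For an affine estimand on a convex class, aggregation reduces the minimax error in probability by at most a factor of order $n^{1/4}$, and this order is attained. In regression with a bounded scale function, the dominance of uncensored observations can be reversed. Censored observations always give the rate $n^{-2\alpha/(2\alpha+1)}$, while the worst rate of uncensored ones, over censoring densities that may depend on $n$, is $n^{-2\alpha/(4\alpha+1)}$.

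## 1. INTRODUCTION

Let $T\ge0$ be a lifetime with distribution $F$ and survival function $S(t):=\mathbb P(T>t)$. Let $C$ be an independent censoring time with density $g$ and survival function $G$. We observe $n$ independent copies of $(V,\Delta):=(\min(T,C),I(T\le C))$, where

$$\mathbb P(V\in dt,\Delta=1)=G(t)F(dt),\qquad \mathbb P(V\in dt,\Delta=0)=S(t)g(t)dt. \tag{1}$$

As in Efromovich [9], we call $\mathcal U_n:=\{(\Delta_lV_l,\Delta_l)\}_{l\le n}$ the uncensored-data and $\mathcal C_n:=\{((1-\Delta_l)V_l,\Delta_l)\}_{l\le n}$ the censored-data. All estimators belong to an oracle who knows $g$. Any estimator that may use both parts is called aggregated.

It is proved in [9] that, for a local Sobolev class of densities, uncensored-data are asymptotically efficient and censored-data are ill-posed. For regression, censored-data attain the classical rate. In both problems that paper combines two estimates of each Fourier coefficient. This leaves open what a different aggregation could achieve, or what could happen for another function class or loss.

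Our aim is to find limits that apply to all aggregated estimators, together with examples that reach them. The same factor $n^{1/4}$ appears in three ways. Its logarithm is the largest information that censored-data can add. It is the largest factor by which they can reduce a minimax error over a convex class. Applied to the local sample size, it gives the worst regression rate of uncensored-data. In each case the extreme is reached when the population contains a small stratum of long lifetimes that are almost always censored.

Section 2 treats distribution and density estimation, and Section 3 treats regression. Each opens with a review of earlier work. Section 4 contains the proofs and Section 5 the conclusions.

## 2. DENSITY ESTIMATION

### 2.1. Literature Review

Sharp minimax density estimation under censoring was developed in [1] for analytic classes and in [8] for Sobolev classes. The efficiency of uncensored-data in [8, 9] is obtained by computing a lower bound for one class and then attaining it. That argument gives no comparison for other classes.

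The experiment $\mathcal U_n$ with known $G$ also arises in warranty studies, see Hu, Lawless and Suzuki [12]. Recently Hoshino, Otsu and Toyabe [11] compared asymptotic variance bounds for smooth targets with and without the censoring times of censored subjects. Their model is a related one in which those times may be missing not at random. Brooks [3] used Shannon information to compare a censored sample with a direct one. We are not aware of an earlier bound on the contribution of the censored subsample that holds for all lifetime distributions and sample sizes.

Our measure of information is the conditional redundancy of Liang and Barron [15]. For comparison, a regular model with $J$ parameters has information capacity $\frac J2\ln n+O(1)$, see [4]. To pass from information to the mean integrated squared error (MISE) we use mirror averaging [6, 13].

### 2.2. Theory and Methodology

**Assumption 1.** *The censoring time is independent of $T$ and has a density $g$ on $(0,\infty)$ that is known to the oracle.*

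Set $q:=\mathbb P(\Delta=0)$. Estimators may be randomized, $B$ denotes generic positive constants, and $\alpha$ is a positive integer. With $\varphi_0:=1$ and $\varphi_j(t):=2^{1/2}\cos(\pi jt)$, let

$$\mathcal S(\alpha,Q):=\Big\{\sum_{j\ge0}\theta_j\varphi_j:\ \sum_{j\ge0}(1+(\pi j)^{2\alpha})\theta_j^2\le Q\Big\}.$$

Let $f_0$ be a density that is supported, continuous and positive on $[0,1]$, and set $s_n:=3+\lceil\ln\ln(n+3)\rceil$. The local class of [9] is

$$\mathcal F_n:=\Big\{f_0+h:\ h\in\mathcal S(\alpha,Q),\ \int_0^1h=0,\ |h|\le \min_{[0,1]} f_0/s_n\Big\}. \tag{2}$$

For a class $\mathcal F$ of distributions, we measure the information added by censored-data by the largest conditional mutual information,

$$K_n(\mathcal F):=\sup_{\text{priors on }\mathcal F}\mathbb I(F;\mathcal C_n\mid\mathcal U_n). \tag{3}$$

Upper bounds for $K_n$ come from imputing the censored observations. Let $t_1,\dots,t_N$ be the uncensored times and $M:=n-N$. Given $\mathcal U_n$, the censored times $c=(c_1,\dots,c_M)$ are independent with density $Sg/q$. Denote their joint law by $P_F(\cdot|\mathcal U_n)$. An *imputation* is a conditional law $\Pi(\cdot|\mathcal U_n)$ of $c$ that does not depend on $F$. Set

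$$\mathcal D(F,\Pi):=\mathbb E_F\Big\{\ln\frac{dP_F(\cdot|\mathcal U_n)}{d\Pi(\cdot|\mathcal U_n)}(c)\Big\},\qquad \bar K_n(\mathcal F):=\inf_\Pi\sup_{F\in\mathcal F}\mathcal D(F,\Pi). \tag{4}$$

The information in (3) is the minimum over $\Pi$ of the prior mean of $\mathcal D(F,\Pi)$. Hence $K_n\le\bar K_n$.

For $\tau\in(0,\infty]$, let $\mathcal A_\tau$ be the class of all distributions with $\mathbb P(T\le\tau)=1$, and set

$$\gamma:=G(\tau),\qquad \kappa_n:=\tfrac12\ln\min(\gamma^{-1},n^{1/2}).$$

**Theorem 1.** *Under Assumption 1, for all $n$ and $\tau$,*

$$\kappa_n-3\le K_n(\mathcal A_\tau)\le\bar K_n(\mathcal A_\tau)\le\kappa_n+3. \tag{5}$$

*In particular, for the class of all lifetime distributions both quantities are within 3 of $\frac14\ln n$.*

Thus, at any rate of censoring, the whole censored subsample is worth at most half a parameter.

The imputation behind (5) is explicit. Complete $\mathcal U_n$ by $c$, and let $Y_i:=\#\{l:V_l\ge c_i\}$ be the number at risk at time $c_i$. Introduce the measure

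$$\Pi_0(dc|\mathcal U_n):=\frac1{M!}\prod_{k=1}^NG(t_k)\prod_{i=1}^MY_i\,g(c_i)\,dc_i. \tag{6}$$

Set $\xi:=\min_iG(c_i)$, with $\xi:=1$ if $M=0$, and define two probability measures by

$$d\Pi_1\propto\xi^{1/2}I(\xi\ge\gamma)\,d\Pi_0,\qquad d\Pi_2\propto I(\xi\ge\gamma)\,d\Pi_0. \tag{7}$$

The imputation $\Pi_1$ attains the upper bound in (5). The measure (6) is related to the permutation algorithm for simulating survival data [16]. The geometric variables that appear in its analysis are analogous to Turnbull's "ghosts" [18].

For the class (2), the imputation $\Pi_2$ gives the sharp constant.

**Theorem 2.** *Let Assumption 1 hold and $0<G(1)<1$. Let $q$ be the probability of censoring under $f_0$, and set $d_u:=\int_0^1f_0/G$. Then*

$$\lim_{n\to\infty} K_n(\mathcal F_n)=\lim_{n\to\infty}\bar K_n(\mathcal F_n)=\frac12\ln\frac{q}{G(1)(d_u-1)}. \tag{8}$$

*Further, consider models $f_0+h$, where $h$ belongs to a finite-dimensional space of bounded functions on $[0,1]$ with zero integral. Let $I_a$ and $I_u$ be the Fisher information matrices at $f_0$ of the full sample and of the uncensored-data. The supremum of $\det I_a/\det I_u$ over these models is $q/[G(1)(d_u-1)]$.*

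Here $d_u$ is the coefficient of difficulty of [8, 9], and the limit does not depend on $(\alpha,Q)$. The second assertion bounds the product of the efficiency gains over any number of frequencies.

We now turn to risks. For a weight $0\le w\le G$, write $\|h\|_w^2:=\int h^2w$.

**Theorem 3.** *Let Assumption 1 hold, and fix $\tau$, $w$, a constant $\bar f$ and an integer $k\ge1$. For every aggregated estimator $\tilde f$ based on $n$ subjects there is an estimator $\hat f$ based on $\mathcal U_{n+k}$ such that*

$$\mathbb E_f\|\tilde f-f\|_w^2\ \ge\ \mathbb E_f\|\hat f-f\|_w^2-\frac{12\bar f(\kappa_n+3)}{k} \tag{9}$$

*for every density $f\le\bar f$ in $\mathcal A_\tau$.*

If $\gamma>0$, the weight $w=\gamma I_{[0,\tau]}$ gives (9) for the ordinary MISE on $[0,\tau]$, with remainder $O(1/k)$. Consider any uniformly bounded class on this interval whose uncensored-data minimax MISE $R_n$ is regularly varying, with $nR_n\to\infty$. Choose $k=o(n)$ with $kR_n\to\infty$. Then no aggregation improves either the rate or the sharp constant. No smoothness is required, and because (9) holds at each $f$, it also applies to adaptive estimators.

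For other losses, or when $\gamma=0$, aggregation can change the rate. Let $\mathcal F$ be a convex Borel class of distributions, and let $\theta$ be an affine Borel map from $\mathcal F$ to a separable Banach space. Examples are the density, its derivatives, the survival function and the mean. Let $r_n^a(\epsilon)$ be the infimum of all $r$ for which some aggregated estimator satisfies

$$\sup_{F\in\mathcal F}\mathbb P_F(\|\tilde\theta-\theta(F)\|>r)\le\epsilon .$$

Define $r_n^u(\epsilon)$ in the same way for estimators based on $\mathcal U_n$. Here estimators are universally measurable.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that for all $\mathcal F$ and $\theta$ as above, all $n\ge2$ and all $\epsilon\in(0,1-\delta)$,*

$$r_n^a(\epsilon)\ge c_\delta\,n^{-1/4}\,r_n^u(\epsilon+\delta). \tag{10}$$

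*(ii) For every $g$ there is a sequence of convex classes of uniformly bounded densities with the following property. When the density is estimated in $L_2(0,\infty)$, for each $\epsilon\in(0,1/2)$ there is $B$ such that $r_n^a(\epsilon)\le Bn^{-1/2}$ and $r_n^u(\epsilon)\ge n^{-1/4}/B$ for all large $n$.*

### 2.3. Examples

Let $f_0$ be uniform and let $C$ be uniform on $(0,b)$. For the values $b=1.5$, $1.1$ and $1.01$ used in the simulations of [9], the limit (8) equals $0.22$, $0.56$ and $1.31$ nats. In all three cases the censored observations together add less than two bits in the limit.

The next example enlarges the class (2) by a small stratum of long lifetimes. Aggregation then has a faster rate than either subsample.

**Proposition 1.** *Let Assumption 1 hold, let $g$ be positive and continuous on $[0,1]$, and let $G(1)>0$ and $\alpha>1$. Let $u_n$ be the uniform density on an interval of length $n^{-1/2}$ in $(1,\infty)$ on which $G\le n^{-1/2}$. Over the class*

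$$\{(1-p)f+pu_n:\ f\in\mathcal F_n,\ 0\le p\le n^{-1/2}\},$$

*for all large $n$ the minimax MISE on $(0,\infty)$ is at least $n^{-1/2}/B$ for uncensored-data, at least $n^{-2\alpha/(2\alpha+3)}/B$ for censored-data, and at most $Bn^{-2\alpha/(2\alpha+1)}$ for aggregated estimators.*

This configuration resembles the lung cancer data discussed in [9], where the seven largest observations are censored and suggest a second stratum of patients.

## 3. NONPARAMETRIC REGRESSION WITH CENSORED RESPONSES

### 3.1. Literature Review

A standard approach replaces the response by a transformed variable with the same conditional mean. The transformation of Koul, Susarla and Van Ryzin [14] weights the uncensored responses, and Fan and Gijbels [10] study more general ones. Efromovich [9] uses $(1-\Delta)/g(V)$. He shows that the censored-data behave like a classical regression sample with scale function

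$$\sigma(x):=\Big[\int_0^\infty\frac{S(t|x)}{g(t)}\,dt\Big]^{1/2}, \tag{11}$$

where $S(t|x):=\mathbb P(T>t|X=x)$ and $0/0:=0$. It follows that uncensored observations have no advantage in the rate. We show that, when $\sigma$ is bounded, they can be at a disadvantage, and we find its largest size.

### 3.2. Asymptotic Theory and Methodology

**Assumption 2.** *The censoring time has a known density $g$ and is independent of $(X,T)$. The predictor $X$ has a known density $f^X$ that is supported, positive and continuous on $[0,1]$.*

The estimand is $m(x):=\mathbb E\{T|X=x\}$. Both $\mathcal U_n$ and $\mathcal C_n$ now include all $n$ predictors. Fix $Q,D>0$ and consider all conditional distributions with $m\in\mathcal S(\alpha,Q)$ and $\sup_x\sigma^2(x)\le D$. Let $R_n^u(g)$ and $R_n^c(g)$ be the minimax MISE over this class for uncensored-data and censored-data, respectively.

**Theorem 5.** *Under Assumption 2, as $n\to\infty$,*

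$$\sup_gR_n^c(g)\le Bn^{-2\alpha/(2\alpha+1)},\qquad \sup_gR_n^u(g)\asymp n^{-2\alpha/(4\alpha+1)}. \tag{12}$$

*For a fixed exponential density $g(t)=\lambda e^{-\lambda t}$,*

$$R_n^u(g)\asymp\big(n^{-1}\ln^2n\big)^{2\alpha/(2\alpha+1)}. \tag{13}$$

The first bound in (12) is attained by the transformation of [9] and is included for comparison. The second is a local form of the fourth-root law. A window of width $1/J$ contains about $n/J$ subjects, and the error of the local mean grows from $(n/J)^{-1/2}$ to $(n/J)^{-1/4}$.

The least favorable $g$ in (12) mixes early dropout with uniform censoring over a period that grows with $n$. By (13), the dominance is also reversed for a fixed exponential censoring time, the kind used in the regression simulations of [9].

## 4. PROOFS

One calculation serves all the examples. Let $F_p:=(1-p)F_1+pF_2$, where $F_1$ and $F_2$ have disjoint supports, and set $a_i:=\int G\,dF_i$. By (1), the chi-square divergence of one uncensored-data record under $p$ from one under $p'$ is

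$$(p-p')^2\Big[\frac{a_1}{1-p'}+\frac{a_2}{p'}+\frac{(a_1-a_2)^2}{1-(1-p')a_1-p'a_2}\Big]. \tag{14}$$

We also need two lemmas about the measure (6). Set $y_0:=0$ and $y_k:=G(t_k)$ for $k\ge1$. Set $b_M:=M^Me^{-M}/M!$, with $b_0:=1$. Let $E_0,E_1,\dots$ be independent standard exponential variables, independent of the data.

**Lemma 1.** *The total mass of $\Pi_0$ is at most one. For $x\in(0,1]$ and $W:=\sum_{k=0}^N[(y_k\vee x)^{-1}-1]E_k$,*

$$\Pi_0(\xi\ge x)\le x^{-1}\,\mathbb E\{e^{-W}W^M/M!\mid\mathcal U_n\}\le b_M/x. \tag{15}$$

*The first inequality is an equality if $y_k\ge x$ for all $k\ge1$.*

**Proof of Lemma 1.** The substitution $x_i:=G(c_i)$ turns $g(c_i)dc_i$ into Lebesgue measure on $(0,1)$. Almost everywhere, $Y_i$ is the number of points among $y_0,\dots,y_N,x_1,\dots,x_M$ that are smaller than $x_i$. Hence $\prod_iY_i$ counts the ways in which every $x_i$ can choose a smaller point as its parent.

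Following the parents from $x_i$ leads to a root $y_{k(i)}<x_i$. Fix the map $k(\cdot)$, and let $j_k$ be the number of points with root $y_k$. The $r$th smallest of these points has $r$ possible parents. Therefore

$$\prod_iY_i=\sum_{k(\cdot)}\ \prod_iI(x_i>y_{k(i)})\prod_{k=0}^Nj_k!.$$

There are $M!/\prod_kj_k!$ maps with given sizes $j_k$. Integration over $[x,1]^M$ gives, for $0\le x\le1$,

$$\Pi_0(\xi\ge x)=\prod_{k=1}^Ny_k\sum_{j_0+\dots+j_N=M}\ \prod_{k=0}^N(1-y_k\vee x)^{j_k}.$$

For $x=0$ this is the probability that a sum of $N$ independent geometric variables is at most $M$. This proves the first assertion.

For $x>0$ use $\prod_{k\ge1}y_k\le x^{-1}\prod_{k\ge0}(y_k\vee x)$, with equality in the stated case. The resulting bound is $x^{-1}$ times the probability that $N+1$ independent geometric variables have sum $M$. The law $p(1-p)^j$, $j\ge0$, is a Poisson law with random mean $(p^{-1}-1)E_0$. So the sum is Poisson with random mean $W$. Finally, $\max_{u\ge0}e^{-u}u^M/M!=b_M$. ∎

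For a Binomial$(n,y)$ variable $Z$, set $\psi_n(y):=\mathbb E\{Z\ln Z\}-ny\ln(ny)$. For $u\ge-1$,

$$\max\Big(0,\frac{u^2}2-\frac{u^3}6\Big)\le(1+u)\ln(1+u)-u\le\min\Big(u^2,\frac{u^2}2+|u|^3\Big).$$

Put $u=Z/(ny)-1$, multiply by $ny$ and take expectations. This gives

$$\max\Big(0,\frac{1-y}2-\frac1{6ny}\Big)\le\psi_n(y)\le1-y,\qquad \psi_n(y_n)\to\frac{1-y}2\ \text{ if }y_n\to y>0. \tag{16}$$

Below, integrals containing $1/G$ are taken over $\{G>0\}$, and $\mathcal D(F,\Pi_0)$ is defined by the formula in (4).

**Lemma 2.** *For every $F$,*

$$\mathcal D(F,\Pi_0)=-\mathbb E\ln b_M+\psi_n(q)-\int\psi_n(SG)\frac gG\,dt. \tag{17}$$

**Proof of Lemma 2.** Both sides vanish if $q=0$. Otherwise the logarithm in (4) equals

$$\ln M!-M\ln(nq)-\sum_{l=1}^n\ln G(V_l)-\sum_{i=1}^M\ln\frac{Y_i}{nS(c_i)G(c_i)}.$$

We have $\ln M!=-\ln b_M+M\ln M-M$ and $-\mathbb E\ln G(V)=\int\mathbb P(V>t)(g/G)dt=q$. Since $M$ is Binomial$(n,q)$, the first three terms have expectation $-\mathbb E\ln b_M+\psi_n(q)$.

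Suppose a subject is censored at $t$, and set $y:=S(t)G(t)$. For almost every $t$, its number at risk is $1+Z'$, where $Z'$ is Binomial$(n-1,y)$. The variable $1+Z'$ is the size-biased version of $Z$, so

$$ny\,\mathbb E\ln[(1+Z')/(ny)]=\psi_n(y).$$

Censored times have intensity $nSg$. Hence the last sum has expectation $\int\psi_n(SG)(g/G)dt$. ∎

**Proof of Theorem 1.** We begin with the upper bound. Fix $F\in\mathcal A_\tau$, and set

$$t_*:=\inf\{t\ge0:nS(t)G(t)\le1\},\qquad y_*:=G(t_*).$$

Right-continuity gives $nS(t_*)y_*\le1$. For $t<t_*$, monotonicity of $S$ and continuity of $G$ give $nS(t)y_*\ge1$. In particular $y_*>0$. By (16),

$$\int\psi_n(SG)\frac gG\,dt\ge\int_0^{t_*}\Big[\frac12-\frac{SG}2-\frac{y_*}{6G}\Big]\frac gG\,dt\ge-\frac12\ln y_*-\frac q2-\frac16 .$$

Together with Lemma 2 and $\psi_n(q)\le1-q$, this yields

$$\mathcal D(F,\Pi_0)\le-\mathbb E\ln b_M+\tfrac12\ln y_*+\tfrac76. \tag{18}$$

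The factor $\xi^{1/2}$ in (7) compensates for the unknown $y_*$. If $0<u\le1$ and $G(C)<uy_*$, then $C>t_*$. Hence $\mathbb P(\xi<uy_*)\le nS(t_*)uy_*\le u$, and so

$$\mathbb E\ln(y_*/\xi)\le1. \tag{19}$$

Set $a:=\gamma\vee b_M$. By Lemma 1, the normalizing constant of $\Pi_1$ satisfies

$$A=\int_0^1\Pi_0(\xi\ge x\vee\gamma)\frac{dx}{2x^{1/2}}\le\int_0^1\frac{b_M}{x\vee a}\,\frac{dx}{2x^{1/2}}\le2b_Ma^{-1/2}. \tag{20}$$

Under $F$ we have $\xi\ge\gamma$ almost surely. Combining (18)–(20), we get

$$\mathcal D(F,\Pi_1)=\mathcal D(F,\Pi_0)-\tfrac12\mathbb E\ln\xi+\mathbb E\ln A\le\tfrac53+\ln2-\tfrac12\mathbb E\ln a.$$

Stirling's inequality gives $b_M\ge e^{-1}n^{-1/2}$, so $-\frac12\ln a\le\kappa_n+\frac12$. Since $\frac{13}6+\ln2<3$, the upper bound follows.

For the lower bound set $\varepsilon:=\gamma\vee n^{-1/2}$, so that $\kappa_n=-\frac12\ln\varepsilon$. We may assume $\varepsilon\le1/4$, because otherwise the bound is negative. Choose $v_1<v_2\le\tau$ with $G(v_1)=1/2$ and $G(v_2)=\varepsilon$. Let $F_i$ be the point mass at $v_i$, and let $p$ be uniform on $[\varepsilon,\varepsilon+n^{-1/2}]$.

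For $p'=\varepsilon$ the bracket in (14) is at most $\frac23+1+\frac12$. Therefore

$$\mathbb I(p;\mathcal U_n)\le\tfrac{13}6\,n\,\mathbb E(p-\varepsilon)^2=\tfrac{13}{18}.$$

In the full sample, $Z:=\#\{l:V_l>v_1\}$ is Binomial$(n,p/2)$, and $\mathbb E(2Z/n-p)^2\le3\varepsilon/n$. The normal law maximizes entropy for a given second moment, so

$$\mathbb I(p;\mathcal U_n,\mathcal C_n)\ge\ln n^{-1/2}-\tfrac12\ln(6\pi e\varepsilon/n)=\kappa_n-\tfrac12\ln(6\pi e).$$

The chain rule and $\frac12\ln(6\pi e)+\frac{13}{18}<3$ finish the proof. ∎

**Proof of Theorem 2.** Set $\gamma:=G(1)$ and $v:=d_u-1$. For the upper bound take any sequence $f_n\in\mathcal F_n$. It converges uniformly to $f_0$.

By Lemma 1 with $x=\gamma$, the normalizing constant of $\Pi_2$ is $b_M\rho_n/\gamma$, where

$$\rho_n:=b_M^{-1}\,\mathbb E\{e^{-W}W^M/M!\mid\mathcal U_n\}\le1.$$

By (16) and dominated convergence, the last two terms in (17) converge to

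$$\tfrac12(1-q)-\tfrac12(-\ln\gamma-q)=\tfrac12+\tfrac12\ln\gamma.$$

Hence

$$\mathcal D(f_n,\Pi_2)=\tfrac12-\tfrac12\ln\gamma+\mathbb E\ln\rho_n+o(1). \tag{21}$$

With the bounded weights $\omega_k:=(y_k\vee\gamma)^{-1}-1$, write

$$W-M=\sum_{k=0}^N\omega_k(E_k-1)+\omega_0+\sum_{l=1}^n\Big(\frac{\Delta_l}{G(V_l)}-1\Big).$$

After division by $n^{1/2}$, the last sum converges in law to a variable $\zeta\sim N(0,v)$. Also, in probability,

$$M/n\to q,\qquad n^{-1}\sum_k\omega_k^2\to\int_0^1f_0(1-G)^2/G=v-q.$$

Given $\mathcal U_n$, the first sum divided by $n^{1/2}$ is therefore asymptotically $N(0,v-q)$.

As a function of $u=n^{-1/2}(W-M)$, the quantity $(W/M)^Me^{M-W}$ is bounded by one and converges locally uniformly to $e^{-u^2/(2q)}$. It follows that $\rho_n$ converges in law to $(q/v)^{1/2}e^{-\zeta^2/(2v)}$. Fatou's lemma, applied to $-\ln\rho_n\ge0$, gives

$$\limsup_n\mathbb E\ln\rho_n\le\tfrac12\ln(q/v)-\tfrac12.$$

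With (21), this proves $\limsup_n\bar K_n(\mathcal F_n)\le\frac12\ln[q/(\gamma v)]$.

We turn to the lower bound. Let $S$ now be the survival function of $f_0$. For $h\in L_2[0,1]$ with zero integral, set $H(t):=\int_t^1h$. The two Fisher informations per subject in the direction $h$ are

$$I_u[h]=I_0[h]+\frac1q\Big(\int_0^1hG\Big)^2,\qquad I_a[h]=I_0[h]+\int_0^1\frac{H^2}Sg,\qquad I_0[h]:=\int_0^1\frac{h^2G}{f_0}.$$

These forms are continuous in $L_2$, because $H^2\le S\int h^2/f_0$. For a finite-dimensional space $\mathcal E$ of such functions, let $r(\mathcal E):=\det I_a/\det I_u$. We claim that

$$\liminf_nK_n(\mathcal F_n)\ge\tfrac12\ln r(\mathcal E). \tag{22}$$

By continuity it is enough to consider spaces of cosine polynomials. Then $f_0+n^{-1/2}h\in\mathcal F_n$ for each $h\in\mathcal E$ and all large $n$. The scores are bounded, so both experiments are locally asymptotically normal [19, Chap. 7].

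Take a finitely supported prior for $h$. The posterior entropy is a bounded continuous function of the likelihood ratios. Hence the two mutual informations converge to those of the Gaussian shift experiments with information matrices $I_a$ and $I_u$.

Now take finitely supported priors with covariance matrix $s\,\mathrm{Id}$ that converge weakly to $N(0,s\,\mathrm{Id})$. By lower semicontinuity, the first information is in the limit at least $\frac12\ln\det(\mathrm{Id}+sI_a)$. The second is at most $\frac12\ln\det(\mathrm{Id}+sI_u)$, because a normal input maximizes it [5, Chap. 9]. Letting $s\to\infty$ proves (22).

It remains to find spaces with $r(\mathcal E)\to q/(\gamma v)$. Divide $[0,1]$ into $J$ consecutive intervals of $f_0$-probability $1/J$. Let $\mathcal E$ consist of the functions $h$ with zero integral for which $h/f_0$ is constant on each interval.

Let $H_k$ and $z_k=1-k/J$ be the values of $H$ and $S$ at the $k$th partition point. Then $H_0=H_J=0$, and we use $H_1,\dots,H_{J-1}$ as coordinates. Let $G_k$ be the $f_0$-average of $G$ over the $k$th interval, and set

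$$P:=\prod_{k=1}^J(JG_k),\qquad \bar d:=J^{-1}\sum_{k=1}^JG_k^{-1}.$$

The form $I_0[h]=\sum_kJG_k(H_{k-1}-H_k)^2$ has determinant $P\bar d$. Further, $\int hG=\sum_kG_k(H_{k-1}-H_k)$, and the increments sum to zero. Therefore

$$\sup_{h\in\mathcal E}\frac{(\int hG)^2}{I_0[h]}=\min_{b}\sum_k\frac{(G_k-b)^2}{JG_k}=1-q-\frac1{\bar d}.$$

The determinant formula for a rank-one perturbation gives $\det I_u=P(\bar d-1)/q$.

To compute $\det I_a$, set $e_k:=H_k/z_k$ for $k<J$ and $e_J:=0$. On the $k$th interval,

$$(H,S)=\mu(H_{k-1},z_{k-1})+(1-\mu)(H_k,z_k),\qquad \mu:=J(S-z_k),$$

and consequently

$$\frac{H^2}S=\mu z_{k-1}e_{k-1}^2+(1-\mu)z_ke_k^2-\frac{\mu(1-\mu)}Sz_{k-1}z_k(e_{k-1}-e_k)^2.$$

Integrate against $g$ and sum over the intervals. After integration by parts, the first two terms contribute $\sum_{k=1}^{J-1}(G_k-G_{k+1})z_ke_k^2$. Next use the identity

$$J(H_{k-1}-H_k)^2+z_ke_k^2-z_{k-1}e_{k-1}^2=Jz_{k-1}z_k(e_{k-1}-e_k)^2.$$

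It gives

$$I_a[h]=\sum_{k=1}^{J-1}(JG_k-\eta_k)z_{k-1}z_k(e_{k-1}-e_k)^2,$$

where $\eta_k$ is the integral of $\mu(1-\mu)g/S$ over the $k$th interval. The change of coordinates to $e_k-e_{k-1}$ is triangular, so

$$\det I_a=\frac P{G_J}\prod_{k=1}^{J-1}\Big(1-\frac{\eta_k}{JG_k}\Big).$$

As $J\to\infty$, we have $\sum_{k<J}\eta_k/J\le\int_0^1\min(1,(JS)^{-1})g\to0$. Also $G_k\ge\gamma$, $G_J\to\gamma$ and $\bar d\to d_u$. Thus $r(\mathcal E)\to q/(\gamma v)$. Together with (22) and the upper bound, this proves both assertions. ∎

**Proof of Theorem 3.** We apply the mirror averaging argument of [6, 13] to imputed values of $\tilde f$. Projection in $L_2(w)$ onto the closed convex set $\{0\le h\le\bar f,\ \int h\le1\}$ does not increase the loss. So we may assume that $\tilde f$ takes values in this set.

Condition on $\mathcal U_n$, and let $h_c$ be the value of $\tilde f$ when the censored times are $c$. For $i=1,\dots,k$, set

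$$\ell_i(h):=\|h\|_w^2-2\Delta_{n+i}\,h(V_{n+i})w(V_{n+i})/G(V_{n+i}).$$

Then $\mathbb E\ell_i(h)=\|h-f\|_w^2-\|f\|_w^2$. With $\beta:=12\bar f$, define probability measures $\nu_i$ and the estimator by

$$\nu_i(dc)\propto\exp\Big\{-\beta^{-1}\sum_{j\le i}\ell_j(h_c)\Big\}\Pi_1(dc),\qquad \bar h_i:=\int h_c\,\nu_i(dc),\qquad \hat f:=\frac1k\sum_{i=0}^{k-1}\bar h_i .$$

This estimator uses only $\mathcal U_{n+k}$.

Condition also on the first $i-1$ new records, and write $\bar h:=\bar h_{i-1}$ and $Z_c:=\ell_i(\bar h)-\ell_i(h_c)$. Then

$$|Z_c|\le3\bar f,\qquad \mathrm{Var}(Z_c)\le4\bar f\|h_c-\bar h\|_w^2,\qquad(\mathbb EZ_c)^2\le8\bar f\|h_c-\bar h\|_w^2 .$$

The second bound uses $w\le G$. The third follows from the Cauchy–Schwarz inequality and $\|\bar h+h_c-2f\|_w^2\le8\bar f$. Moreover,

$$\int\mathbb EZ_c\,d\nu_{i-1}=-\int\|h_c-\bar h\|_w^2\,d\nu_{i-1}.$$

Since $e^u\le1+u+u^2$ for $u\le1$, we get $\mathbb E\int e^{Z_c/\beta}d\nu_{i-1}\le1$. By Jensen's inequality,

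$$\mathbb E\ell_i(\bar h_{i-1})\le-\beta\,\mathbb E\ln\int e^{-\ell_i(h_c)/\beta}\,d\nu_{i-1}.$$

The right sides telescope when summed over $i$. The variational formula for the Kullback–Leibler divergence then gives

$$\sum_{i=1}^k\mathbb E\ell_i(\bar h_{i-1})\le-\beta\,\mathbb E\ln\int e^{-\sum_i\ell_i(h_c)/\beta}d\Pi_1\le k\int\mathbb E\ell_1(h_c)\,dP_f+\beta\int\ln\frac{dP_f}{d\Pi_1}\,dP_f,$$

where $P_f=P_f(\cdot|\mathcal U_n)$. Divide by $k$, add $\|f\|_w^2$, use convexity of the loss, and average over $\mathcal U_n$. The result is

$$\mathbb E_f\|\hat f-f\|_w^2\le\mathbb E_f\|\tilde f-f\|_w^2+\beta\,\mathcal D(f,\Pi_1)/k.$$

The proof of Theorem 1 shows that $\mathcal D(f,\Pi_1)\le\kappa_n+3$. ∎

**Proof of Theorem 4.** For (i), we contract the class by a factor $\eta=c_\delta n^{-1/4}\le1/2$ and simulate a full sample from the contracted distribution. Contraction along segments is familiar from the theory of linear functionals [7]. For a general norm one center must serve many distributions, and we choose it in the way a log-optimal portfolio is chosen [5, Chap. 16].

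*Step 1: localization.* With $n_1:=\lfloor n/2\rfloor$, set

$$\hat F(t):=n_1^{-1}\sum_{l\le n_1}\Delta_lI(V_l\le t)/G(V_l).$$

This estimate is unbiased where $G(t)>0$. Symmetrization and Doob's inequality give

$$\mathbb E\sup_{t:\,G(t)\ge2^{-j}}|\hat F(t)-F(t)|^2\le16\cdot2^j/n_1.$$

Set $a:=G^{-3/4}$, and note that $\int ag=4$. Summation over $j$ yields $\mathbb E\sup_{G>0}(|\hat F-F|/a)^2\le B/n$ with an absolute constant $B$. Hence there is $A$, depending only on $\delta$, such that the convex set

$$\mathcal L:=\{F'\in\mathcal F:\ |F'-\hat F|\le Aa\,n^{-1/2}\text{ on }\{G>0\}\}$$

contains $F$ with probability at least $1-\delta/2$. If $\mathcal L$ is empty, the estimator is arbitrary.

*Step 2: the center.* Set $b:=\eta^2n^{-1/2}$, and consider the bounded functional $\Phi(F'):=\int ag\ln(1-F'+b)$. Choose $F_*\in\mathcal L$ with $\Phi(F_*)\ge\sup_{\mathcal L}\Phi-\eta$. A universally measurable choice exists, because the functional and the constraint set are Borel [2, Prop. 7.50].

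Suppose $F\in\mathcal L$, and set $F_\eta:=(1-\eta)F_*+\eta F\in\mathcal L$. Denote the survival functions of $F_*$ and $F_\eta$ by $S_*$ and $S_\eta$. From $\ln x\ge1-1/x$ we get

$$\eta\ge\Phi(F_\eta)-\Phi(F_*)\ge\eta\int ag\,\frac{S-S_*}{S_\eta+b}.$$

The fraction is at least $-2$, because $S_*\le2S_\eta$. Therefore $\int ag\,|S-S_*|/(S_\eta+b)\le17$.

Considering the cases $S_\eta\ge b$ and $S_\eta<b$ separately shows that

$$(S_\eta^{1/2}-S_*^{1/2})^2\le\frac{2\eta^2(S-S_*)^2}{S_\eta+b}+2b.$$

Since $|S-S_*|\le2Aa\,n^{-1/2}$, we conclude that

$$\int(S_\eta^{1/2}-S_*^{1/2})^2g\le(68A+2)\eta^2n^{-1/2}. \tag{23}$$

*Step 3: simulation.* Create $n$ uncensored-data records independently as follows. With probability $\eta$, take the next unused record among the last $n-n_1$ records of $\mathcal U_n$. Otherwise generate a record from $F_*$. The supply runs out with probability at most $2\eta$. Apart from this event, the records coincide with an exact uncensored-data sample from $F_\eta$.

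To each record with $\Delta=0$ attach a time drawn from the density $S_*g/q_*$, where $q_*:=\int S_*g$. Use any density if $q_*=0$. Set $q_\eta:=\int S_\eta g$. The Hellinger distance between a completed record and a full record from $F_\eta$ is at most

$$\|(S_\eta g)^{1/2}-(S_*g)^{1/2}\|_2+|q_\eta^{1/2}-q_*^{1/2}|\le2\|(S_\eta g)^{1/2}-(S_*g)^{1/2}\|_2.$$

By (23), the simulated sample is within total variation distance $2\eta+2(68A+2)^{1/2}\eta n^{1/4}$ of a full sample from $F_\eta$. This is at most $\delta/2$ when $c_\delta$ is small.

Apply an aggregated estimator $\tilde\theta$ to the simulated sample, and set

$$\hat\theta:=[\tilde\theta-(1-\eta)\theta(F_*)]/\eta.$$

Then $\hat\theta-\theta(F)=[\tilde\theta-\theta(F_\eta)]/\eta$. The error is multiplied by $1/\eta$ and the failure probability grows by at most $\delta$. This proves (10).

For (ii), choose $v_1$ with $G(v_1)=1/2$, and let $f_1$ be uniform on $[0,v_1]$. Let $u_n$ be uniform on an interval of length $n^{-1/2}$ beyond $v_1$ on which $G\le n^{-1/2}$. Consider the densities $(1-p)f_1+pu_n$ with $0\le p\le n^{-1/2}$. They are uniformly bounded, and $\|f_1-u_n\|_2\asymp n^{1/4}$.

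The aggregated estimate

$$\tilde p:=\#\{l:V_l>v_1\}/(nG(v_1)) \tag{24}$$

is unbiased and has variance at most $n^{-3/2}/G(v_1)$. Chebyshev's inequality gives the bound on $r_n^a$.

For $p'=n^{-1/2}$ the bracket in (14) is bounded. So the laws of $\mathcal U_n$ under $p'$ and $(1-c)p'$ are within total variation distance $Bc$. The two densities are at $L_2$-distance of order $cn^{-1/4}$. Choosing $c$ with $Bc<1-2\epsilon$ gives the bound on $r_n^u$. ∎

**Proof of Proposition 1.** The last two-point argument, with $f_1=f_0$ and $v_1=1$, gives the bound for uncensored-data. The subclass with $p=0$ is $\mathcal F_n$. Under the stated assumptions, Theorem 1 of [9] bounds its censored-data minimax MISE from below by a constant times $n^{-2\alpha/(2\alpha+3)}$.

For the aggregated estimator use $\tilde pu_n$ on $(1,\infty)$, where $\tilde p$ is given by (24) with $v_1=1$. Its MISE is at most $1/(nG(1))$.

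On $[0,1]$ the density is $f_0+[(1-p)h-pf_0]$ with $h\in\mathcal S(\alpha,Q)$. Estimate the Fourier coefficients of the bracket for $j<J$ by

$$n^{-1}\sum_l\Delta_lI(V_l\le1)\varphi_j(V_l)/G(V_l)-\int_0^1f_0\varphi_j.$$

These estimates are unbiased with variances $O(1/n)$. The resulting MISE is at most $B(J/n+J^{-2\alpha}+p^2)$, and we take $J\asymp n^{1/(2\alpha+1)}$. ∎

**Proof of Theorem 5.** We begin with the upper bounds. Suppose that an observable variable $Y$ satisfies $\mathbb E\{Y^2|X\}\le v$ and $|\mathbb E\{Y|X\}-m(X)|\le b$. Consider the projection estimator with coefficients $n^{-1}\sum_lY_l\varphi_j(X_l)/f^X(X_l)$, $j<J$. By the Parseval identity its MISE is at most

$$BvJ/n+b^2+Q(\pi J)^{-2\alpha}. \tag{25}$$

For censored-data, $Y=(1-\Delta)/g(V)$ has $v=D$ and $b=0$. This gives the first part of (12).

For uncensored-data and an arbitrary $g$, take $A>0$ and set

$$W(t):=\int_t^\infty\min(1,Ag(u))du\le AG(t),\qquad Y:=W(0)-\Delta W(V)/G(V).$$

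Then $|Y|\le A$ and $\mathbb E\{Y|X=x\}=\int S(t|x)\min(1,Ag(t))dt$. The bias is at most $\int_{\{g<1/A\}}S(t|x)dt\le D/A$. With $A=J^\alpha$ and $J\asymp n^{1/(4\alpha+1)}$, the bound (25) is of order $n^{-2\alpha/(4\alpha+1)}$, uniformly in $g$.

For exponential $g$, the condition $\sigma^2\le D$ means that $\mathbb E\{e^{\lambda T}|X\}\le1+\lambda^2D$. Take $Y=\Delta Ve^{\lambda V}I(\lambda V\le\ln n)$. Then $v\le B\ln^2n$ and $b\le Bn^{-1}\ln n$, and (25) gives the upper bound in (13).

Both lower bounds use one construction. Set $\Psi(t):=\int_0^tdu/g(u)$, so that $\sigma^2(x)=\mathbb E\{\Psi(T)|X=x\}$. Let $v_1$ be a small positive constant.

For (13), take

$$L:=(4\lambda)^{-1}\ln n,\qquad\varepsilon:=D\lambda^2n^{-1/4}/3.$$

For (12), take

$$L:=n^{\alpha/(4\alpha+1)},\qquad\varepsilon:=\frac D{6L^2},\qquad g:=\frac{I_{(0,v_1)}}{2v_1}+\frac{I_{(0,L)}}{2L}.$$

In both cases $\varepsilon\Psi(L)\le D/3$ and $L\varepsilon\to0$. For $v_1$ small enough we also have $\Psi(v_1)\le D/2$ and $v_1\le Q^{1/2}/2$.

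Let $F_1$ and $F_2$ be uniform on $[v_1/2,v_1]$ and $[L-\varepsilon,L]$, respectively. Then $a_1$ is bounded away from one, and $a_2\le B\varepsilon$. Given $X=x$, let $T$ have distribution $(1-p(x))F_1+p(x)F_2$, where

$$p(x):=\varepsilon+c(J/n)^{1/2}\sum_{k=0}^{J-1}\nu_k\phi(Jx-k),\qquad\nu_k\in\{-1,1\},\qquad J:=\lceil(n/L^2)^{1/(2\alpha+1)}\rceil.$$

Here $\phi$ is a nonzero infinitely differentiable function with support in $(0,1)$ and $|\phi|\le1$.

We check that these distributions belong to the class for a small constant $c$ and all large $n$. In the first case $(J/n)^{1/2}=O(n^{-1/3})=o(\varepsilon)$. In the second case $(J/n)^{1/2}\le2L^{-2}$. Hence $\varepsilon/2\le p(x)\le3\varepsilon/2$, and

$$\sigma^2(x)\le\Psi(v_1)+\tfrac32\varepsilon\Psi(L)\le D.$$

The regression function is $m=\frac34v_1+(L-\frac\varepsilon2-\frac34v_1)p$. Its Sobolev norm is at most

$$v_1+L\varepsilon+BcL(J^{2\alpha+1}/n)^{1/2}\le Q^{1/2}.$$

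The bracket in (14) is bounded on the range of $p$. Therefore two sign vectors that differ in one coordinate give laws of $\mathcal U_n$ with Kullback–Leibler divergence at most $Bc^2$. The corresponding regression functions differ on one cell, with squared $L_2$-distance of order $c^2L^2/n$. Assouad's lemma [17, Sect. 2.7] yields

$$R_n^u(g)\ge JL^2/(Bn)\ge B^{-1}(L^2/n)^{2\alpha/(2\alpha+1)}.$$

The two choices of $L$ give the lower bounds in (13) and (12). ∎

## 5. CONCLUSIONS

When the censoring density is known, uncensored observations dominate because the censored ones can be imputed from them at a small cost. The cost is at most $\frac14\ln n+3$ nats, and it stays bounded when follow-up extends beyond the support of the lifetime. In the latter case the first-order efficiency found in [8, 9] extends to all uniformly bounded density classes with a regularly varying nonparametric risk.

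Without such follow-up, aggregation can improve the rate. For affine estimands on convex classes, the improvement in the error is at most of order $n^{1/4}$. In regression with a bounded scale function, it is the uncensored subsample that may be ill-posed.

The polynomial gaps above use classes or censoring densities that depend on $n$. For a fixed censoring density and a fixed regression class, the gap proved here is logarithmic. Three questions remain open.

(1) Does $K_n(\mathcal A_\infty)-\frac14\ln n$ converge, and to what limit?

(2) What is the analogue of (8) when the lifetime distribution varies smoothly with a predictor?

(3) How do the bounds change when $g$ is estimated from an extra sample, as in the environmental example of [9]?

## REFERENCES

1. E. Belitser, "Efficient estimation of analytic density under random censorship," Bernoulli **4**, 519–543 (1998).
2. D. Bertsekas and S. Shreve, *Stochastic Optimal Control: The Discrete-Time Case* (Academic Press, New York, 1978).
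3. R. Brooks, "On the loss of information through censoring," Biometrika **69**, 137–144 (1982).
4. B. Clarke and A. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," J. Statist. Plan. Infer. **41**, 37–60 (1994).
5. T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, 2006).
6. A. Dalalyan and A. Tsybakov, "Mirror averaging with sparsity priors," Bernoulli **18**, 914–944 (2012).
7. D. Donoho and R. Liu, "Geometrizing rates of convergence, II," Ann. Statist. **19**, 633–667 (1991).
8. S. Efromovich, "Density estimation under random censorship and order restrictions," JASA **96**, 667–684 (2001).
9. S. Efromovich, "On aggregation of uncensored and censored observations," Math. Meth. Statist. **33** (2024).
10. J. Fan and I. Gijbels, "Censored regression: Local linear approximations and their applications," JASA **89**, 560–570 (1994).
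11. T. Hoshino, T. Otsu, and T. Toyabe, "Survival analysis with nonrandomly missing censoring times," arXiv:2612.11229 (2026).
12. X. Hu, J. Lawless, and K. Suzuki, "Nonparametric estimation of a lifetime distribution when censoring times are missing," Technometrics **40**, 3–13 (1998).
13. A. Juditsky, P. Rigollet, and A. Tsybakov, "Learning by mirror averaging," Ann. Statist. **36**, 2183–2206 (2008).
14. H. Koul, V. Susarla, and J. Van Ryzin, "Regression analysis with randomly right-censored data," Ann. Statist. **9**, 1276–1288 (1981).
15. F. Liang and A. Barron, "Exact minimax strategies for predictive density estimation, data compression, and model selection," IEEE Trans. Inform. Theory **50**, 2708–2726 (2004).
16. T. MacKenzie and M. Abrahamowicz, "Marginal and hazard ratio specific random data generation: Applications to semi-parametric bootstrapping," Statist. Comput. **12**, 245–252 (2002).
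17. A. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
18. B. Turnbull, "The empirical distribution function with arbitrarily grouped, censored and truncated data," J. R. Statist. Soc. B **38**, 290–295 (1976).
19. A. van der Vaart, *Asymptotic Statistics* (Cambridge Univ. Press, Cambridge, 1998).
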